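# ON THE TRADE-OFF BETWEEN CONVEXITY CONDITIONS AND CANDIDATE MAXIMIZERS ON A POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function that is convex along every edge direction of a polytope attains its maximum at a vertex. On a box this takes $n$ conditions and leaves $2^n$ candidates. On a simplex it takes $n(n+1)/2$ conditions and leaves $n+1$. We study this trade-off over all $n$-dimensional polytopes and all satisfiable hypotheses that restrict $q$ fixed, independent linear functionals of the Hessian.

We prove that the least possible number of candidate faces equals the least number of nonempty independent sets in a graph with $n+1$ nodes and $q$ edges. If the hypothesis forces a maximum at a vertex, the polytope has at least $(2q/n)^{n^2/(2q-n)}$ vertices, and so does every polytope with $q$ edge directions. A refinement of this bound is sharp within a factor $e$ for all $n\le q\le n(n+1)/2$. For $n$ values of $q$ it is exact, and balanced products of simplices are the only extremal polytopes.

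Finally, take any polynomial-time computable sequence of polytopes and hypotheses with $q\le n^{2-\varepsilon}$. If linear functions satisfy the hypotheses, then maximizing the quadratic functions that satisfy them is NP-hard.

## 1. Introduction

Let $P\subset\mathbb R^n$ be a polytope of dimension $n\ge1$ with vertex set $V_P$. A function $f$ on $P$ gives rise to the two problems

$$\text{(CP)}\quad \max\{f(x):x\in P\},\qquad\qquad \text{(DP)}\quad \max\{f(x):x\in V_P\}.$$

Tardella [17] calls them *weakly equivalent* when some solution of CP is a vertex. He proves that this happens if $f$ is convex along the edge directions $s^1,\dots,s^t$ of $P$. For a smooth function with Hessian $H_f$, this means

$$(s^h)^TH_f(x)s^h\ge0,\qquad x\in P,\quad h=1,\dots,t. \tag{1}$$

Convexity along fewer directions confines a maximum point to the faces parallel to none of them.

One would like to impose few conditions and be left with few candidates. The box and the simplex, the two cases worked out in [17], each meet only one of these demands. We ask how much can be gained with other polytopes, other directions, or other second order conditions.

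Let $A_1,\dots,A_t$ be symmetric matrices that do not depend on $x$, and write $\langle A,B\rangle=\operatorname{tr}(AB)$. By a *hypothesis* we mean a requirement

$$\big(\langle A_1,H_f(x)\rangle,\dots,\langle A_t,H_f(x)\rangle\big)\in K_x,\qquad x\in P, \tag{2}$$

on functions of class $C^2$ near $P$. The sets $K_x$ are arbitrary, except that some function must satisfy (2). Examples are convexity along any finite set of directions, subharmonicity along subspaces, and sign or sparsity patterns of the Hessian. We use the following terms.

- The *space* of the hypothesis is $W=\operatorname{span}\{A_1,\dots,A_t\}$, and its *order* is $\dim W$.
- A function is *admissible* if it satisfies (2).
- A face $F$ of $P$ is a *candidate* if some admissible function has a unique maximum point on $P$, and this point lies in the relative interior of $F$.

In section 3 we show that, for every dimension and every order, the fewest candidates are left by a simplex with convexity along some of its edges. In section 4 we treat hypotheses that imply weak equivalence, and obtain a Turán theorem for polytopes: small order forces a large parallelotope face at every vertex, and many vertices. In section 5 we prove the NP-hardness result stated in the abstract. The two polynomial classes described by Hessian conditions in [17, remark 4.1 and proposition 5.1] have order $n(n+1)/2$. Our result shows that, for efficiently given polytopes and hypotheses admitting linear functions, the exponent 2 cannot be lowered unless P = NP.

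Convexity along edges has been developed further in [6,18], and edge directions are used and counted in [9,11]. Gritzmann and Sturmfels [4] bound the number of vertices from above in terms of the number of edge directions. We know of no earlier counterpart from below. Lower bound theorems for face numbers (see [13]) and results on unavoidable faces (see [2]) concern the combinatorial type, and do not take parallelism into account. Known hardness results for structured quadratic programs, such as [3,10,12], work on a polytope chosen for the reduction, whereas here both $P$ and $W$ are prescribed arbitrarily.

Our main tool, proposition 3.1, is modelled on Grünbaum's theorem that the boundary complex of a polytope refines that of a simplex [5, section 11.1]. The new feature is control over the directions contained in the selected faces. The graph inequalities that we use come from [1,14,15,19].

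Faces are nonempty, and $P$ is a face of itself. We write $\operatorname{ri}F$ for the relative interior of $F$, $\operatorname{lin}F$ for the linear space parallel to its affine hull $\operatorname{aff}F$, and $[d]=\{1,\dots,d\}$. The number of independent sets of a graph $G$, including the empty set, is $i(G)$, and their largest size is $\alpha(G)$. "Quadratic" means polynomial of degree at most two. Under a change of coordinates $x=R\tilde x$, a matrix $A\in W$ becomes $R^{-1}AR^{-T}$. This preserves (2), and the range of $A$ transforms as a set of vectors.

## 2. The free faces of a polytope

We begin by identifying faces that a hypothesis cannot exclude.

**DEFINITION 2.1**

For a face $F$ of $P$, let $W_F=\{A\in W:\operatorname{range}A\subset\operatorname{lin}F\}$. The face $F$ is *free* if $W_F=\{0\}$.

Vertices are always free. An edge with direction $s$ is free exactly when $ss^T\notin W$.

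**PROPOSITION 2.1**

If $B_0$ is a symmetric matrix orthogonal to $W_F$, there is a symmetric matrix $B\perp W$ with $y^TBy=y^TB_0y$ for all $y\in\operatorname{lin}F$.

*Proof*

Let $S$ be the space of symmetric matrices with range in $\operatorname{lin}F$. The functional $\langle B_0,\cdot\rangle$ on $S$ and the zero functional on $W$ agree on $S\cap W=W_F$. They therefore have a common linear extension $\langle B,\cdot\rangle$. Evaluate it at $yy^T$. ∎

**PROPOSITION 2.2**

Let $F$ be free and $x^*\in\operatorname{ri}F$. Then $x^*$ is the unique maximum point on $P$ of some admissible function. In particular, every free face is a candidate.

*Proof*

By proposition 2.1 there is $B\perp W$ with $y^TBy=-|y|^2$ on $\operatorname{lin}F$. Splitting $x-x^*$ into components along and orthogonal to $\operatorname{lin}F$, we find $c>0$ such that

$$(x-x^*)^TB(x-x^*)\le-\tfrac12|x-x^*|^2+c\operatorname{dist}(x,\operatorname{aff}F)^2 .$$

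Let $\ell$ be an affine function that vanishes on $F$ and is positive on $P\setminus F$. After scaling, $c\operatorname{dist}(x,\operatorname{aff}F)^2\le\ell(x)$ holds at all vertices, and hence on $P$ by convexity. Thus $g(x)=(x-x^*)^TB(x-x^*)-\ell(x)$ satisfies $g(x^*)=0$ and $g(x)\le-\frac12|x-x^*|^2$ on $P$.

Take an admissible $f_0$, and $M\ge0$ such that

$$f_0(x)\le f_0(x^*)+\nabla f_0(x^*)^T(x-x^*)+M|x-x^*|^2,\qquad x\in P.$$

The function $f_0(x)-\nabla f_0(x^*)^T(x-x^*)+(2M+1)g(x)$ is admissible because $B\perp W$, and its only maximum point is $x^*$. ∎

*Remark 2.1*

Enlarging the class of functions can only add candidates. The lower bounds below therefore apply also to nonsmooth functions that are convex or quasi-convex along prescribed directions.

## 3. The number of candidate faces

Let $C$ be a pointed polyhedral cone. For $x\in C$, let $C[x]$ be the face containing $x$ in its relative interior. Every face $F$ satisfies $F=C\cap\operatorname{span}F$, and

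$$C[x]\subset C[x+y],\qquad x,y\in C. \tag{3}$$

**PROPOSITION 3.1**

Let $C$ be a pointed polyhedral cone spanning a space of dimension $d$. There exist a basis $u^1,\dots,u^d$ of generators of extreme rays, a map $\tau$ from the faces of $C$ to the subsets of $[d]$, and a face $\Phi(I)$ for each $I\subset[d]$, such that:

(a) $\tau$ preserves inclusion and $\tau(\Phi(I))=I$, so that the faces $\Phi(I)$ are distinct;

(b) $\dim\Phi(I)\le|I|$;

(c) if $s=\sum_k s_ku^k$ is a nonzero vector of $\operatorname{span}\Phi(I)$, then $I$ contains the largest element of $\{k:s_k\ne0\}$, and also the second largest if there is one.

*Proof*

We use induction on $d$, the case $d=0$ being trivial. Let $u^1$ generate an extreme ray, and let $\pi$ be the quotient map by the line $\mathbb Ru^1$. The cone $C'=\pi C$ is pointed and has dimension $d-1$. Let $\bar u^2,\dots,\bar u^d$, $\tau'$ and $\Phi'$ be the objects given by induction, indexed by $\{2,\dots,d\}$.

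For $y\in C'$, the set $C\cap\pi^{-1}(y)$ is a closed half-line with direction $u^1$. Call its endpoint $\gamma(y)$, and put $u^k=\gamma(\bar u^k)$ for $k\ge2$. The preimage in $C$ of the ray of $\bar u^k$ is a two-dimensional face generated by $u^1$ and $u^k$. Hence $u^k$ generates an extreme ray.

To define $\tau(F)$, apply $\tau'$ to the smallest face of $C'$ containing $\pi F$, and add the index 1 if $u^1\in F$. This map preserves inclusion. Since $\pi(\operatorname{ri}F)=\operatorname{ri}\pi F$, we have

$$\tau(C[x])\setminus\{1\}=\tau'(C'[\pi x]),\qquad x\in C. \tag{4}$$

Fix $J\subset\{2,\dots,d\}$, and set

$$\Phi(J\cup\{1\})=C\cap\pi^{-1}(\Phi'(J)).$$

This face contains $u^1$ and projects onto $\Phi'(J)$. As $\pi$ just deletes the first coordinate, (a)–(c) for this face follow by induction.

Next consider the faces $F\subset\Phi(J\cup\{1\})$ with $\tau(F)=J$. To see that one exists, take $y\in\operatorname{ri}\Phi'(J)$ and $x=\gamma(y)$. Then $u^1\notin C[x]$, since otherwise $x-\epsilon u^1\in C$ for small $\epsilon>0$. So $\tau(C[x])=J$ by (4). Let $\Phi(J)=F$ be minimal under inclusion among these faces.

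Since $u^1\notin F$, the map $\pi$ is injective on $\operatorname{span}F$, which gives (b). For (c), let $0\ne s\in\operatorname{span}F$, so that $0\neq\pi s\in\operatorname{span}\Phi'(J)$. If $\pi s$ has at least two nonzero coordinates, we are done by induction. Otherwise we may rescale so that

$$s=u^k+\lambda u^1,\qquad k\in J,$$

and we must show that $\lambda=0$.

Take $x\in\operatorname{ri}F$, and suppose that the half-line from $x$ in direction $s$ meets the relative boundary of $F$ at $x'=x+\theta s$. Then $\pi x'=\pi x+\theta\bar u^k$ with $\theta>0$. By (3) and (4),

$$J\subset\tau(C[x'])\subset\tau(F)=J,$$

which contradicts the minimality of $F$. So the half-line stays in $F$, and $s\in F$. The definition of $u^k$ now gives $\lambda\ge0$. If $\lambda>0$, then (3) gives $u^1\in F$, which is false. Hence $\lambda=0$. ∎

**COROLLARY 3.1.1**

Use the coordinates given by $u^1,\dots,u^d$. Let $W$ be a space of symmetric matrices and $W_0$ its subspace of diagonal matrices. There is a graph $G$ on $[d]$ with $\dim W-\dim W_0$ edges such that, for every independent set $I$, every matrix of $W$ with range in $\operatorname{span}\Phi(I)$ is diagonal.

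*Proof*

The *leading position* of a nondiagonal matrix $A$ is the lexicographically largest pair $(k,j)$ with $k>j$ and $A_{kj}\neq0$. By Gaussian elimination, exactly $\dim W-\dim W_0$ pairs occur as leading positions in $W$. Take these as the edges of $G$.

Suppose that $A\in W$ has leading position $(k,j)$ and range in $\operatorname{span}\Phi(I)$. The last nonzero entry of column $j$ is in row $k$, so $k\in I$ by (c). The entry of column $k$ in row $j$ is its last or second last nonzero entry, so $j\in I$. Thus $I$ is not independent. ∎

Let $N(n,q)$ be the least number of candidates over all $n$-dimensional polytopes and all hypotheses of order $q$.

**PROPOSITION 3.2**

For every hypothesis of order $q$ on $P$, there are a graph $G$ with $n+1$ nodes and $q$ edges, and an injection that sends each nonempty independent set $I$ to a free face of dimension less than $|I|$. Moreover, for $0\le q\le n(n+1)/2$,

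$$N(n,q)=\min\{i(G)-1:\ G\text{ has }n+1\text{ nodes and }q\text{ edges}\}. \tag{5}$$

This value is attained by a simplex with convexity along $q$ of its edge directions.

*Proof*

Let $C\subset\mathbb R^{n+1}$ be the cone generated by $P\times\{1\}$, and add a zero last row and column to the matrices of $W$. The nonzero faces of $C$ are the cones $\hat F$ over the faces $F$ of $P$, and

$$\operatorname{span}\hat F\cap(\mathbb R^n\times\{0\})=\operatorname{lin}F\times\{0\}.$$

So a matrix of $W$ has range in $\operatorname{span}\hat F$ exactly when it belongs to $W_F$.

Apply corollary 3.1.1. A nonzero matrix that is diagonal in the new coordinates has some $u^k$ in its range, and no $u^k$ lies in $\mathbb R^n\times\{0\}$. Hence $W_0=\{0\}$, and $G$ has $q$ edges. By (a) and (b), $\Phi(I)\ne\{0\}$ for $I\neq\emptyset$. If $I$ is also independent, then $\Phi(I)$ is the cone over a free face of dimension less than $|I|$. This gives the injection. With proposition 2.2, it also gives "$\ge$" in (5).

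Conversely, draw any graph $G$ with $q$ edges on the vertices of an $n$-simplex, and require convexity along the corresponding edge directions. The matrices $ss^T$ of these directions are linearly independent, so the order is $q$. A function that is convex on a segment cannot have its unique maximum point in the interior of the segment. Thus no face containing an edge of $G$ is a candidate, and at most $i(G)-1$ candidates remain. ∎

We now estimate (5). For $1\le r\le n$, let $n=n_1+\dots+n_r$ be the *balanced* partition, whose parts differ by at most one. Put

$$q_r=q_r(n)=\sum_{j=1}^r\binom{n_j+1}{2},\qquad \nu_r=\prod_{j=1}^r(n_j+1).$$

The disjoint union $T_r$ of cliques of orders $n_1,\dots,n_r$ has $q_r-n$ edges and $\nu_r$ independent sets. Splitting a part lowers the sum above, and balancing does not raise it. Therefore $n(n+1)/2=q_1>\dots>q_n=n$. Let $\psi_n$ be the piecewise linear function on $[n,n(n+1)/2]$ that interpolates the points $(q_r,\nu_r)$.

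Part (a) below is an instance of the symmetrization method of Zykov and Bollobás [1]. For part (b) we use a theorem of Sah, Sawhney, Stoner and Zhao [15, theorem 1.4]: a graph with degrees $d_a$ satisfies

$$i(G)\ge\prod_a(d_a+2)^{1/(d_a+1)}, \tag{6}$$

with equality exactly for disjoint unions of cliques.

**PROPOSITION 3.3**

The function $\psi_n$ is convex and strictly decreasing, and

$$\psi_n(q)\ge(2q/n)^{n^2/(2q-n)}. \tag{7}$$

For every integer $q$ with $n\le q\le n(n+1)/2$, the following hold.

(a) Every graph $G$ with $n$ nodes and $q-n$ edges has $i(G)\ge\psi_n(q)$.

(b) If $q=q_r$, equality holds only for $G=T_r$.

(c) Some disjoint union of cliques with $n$ nodes and at most $q-n$ edges has fewer than $e\,\psi_n(q)$ independent sets.

*Proof*

We may assume $n\ge2$. The function $x^{-1}\log(1+x)=\int_0^1(1+tx)^{-1}dt$ is strictly convex and decreasing. Let $h$ be its piecewise linear interpolant at the positive integers, and put $\chi(q)=\exp\big(nh(2q/n-1)\big)$. Then $\chi$ is convex, strictly decreasing, and at least the right side of (7).

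Now $2q_r/n-1=\sum_j(n_j/n)n_j$, and $h$ is affine on an interval containing all the $n_j$. Hence $\log\chi(q_r)=\sum_jn_jh(n_j)=\log\nu_r$. So $\psi_n$ interpolates $\chi$, and the first assertions follow.

(a) As $\psi_n$ is the maximum of its affine pieces, it suffices to show that, for each $\lambda$, some $T_r$ minimizes $L(G)=i(G)+\lambda|E(G)|$ among graphs with $n$ nodes.

Call two nodes *twins* if their closed neighbourhoods $N[\cdot]$ coincide, and choose a minimizer with the most pairs of twins. For adjacent nodes $a,b$,

$$i(G)=i(G-a-b)+i(G-N[a])+i(G-N[b]).$$

So $L(G)$ is the average of the two values obtained by making $b$ a twin of $a$ and by making $a$ a twin of $b$. Both modified graphs are therefore minimizers. If $a$ and $b$ were not twins, moving one of them from the smaller twin class to the larger (either way in case of a tie) would increase the number of twin pairs. Thus $G$ is a union of cliques.

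Among minimizing unions of cliques, choose one with the fewest cliques. If the orders $x,y$ of two cliques vary with fixed sum, then $L$ is a constant plus $(R-\lambda)xy$, where $R$ counts the independent sets in the remaining cliques. If $R\ge\lambda$, we could merge the two. So $R<\lambda$, and minimality forces $|x-y|\le1$.

(b) By (6) and Jensen's inequality,

$$\log i(G)\ge\sum_ah(d_a+1)\ge nh(2q_r/n-1)=\log\nu_r.$$

Equality in the first step makes $G$ a union of cliques. Since $h$ has a corner at every integer $k\ge2$, equality in the second makes their orders differ by at most one. The number of edges then determines $r$.

(c) Write $q=(1-\theta)q_r+\theta q_{r+1}$ with $0\le\theta\le1$, and let $k=\lfloor n/(r+1)\rfloor$. For $0\le j\le k$, let $G_j$ consist of a clique of order $j$ and $r$ balanced cliques on the other nodes. Then $G_0=T_r$ and $G_k=T_{r+1}$.

The step from $G_j$ to $G_{j+1}$ takes a node from a clique of order $a_j=\lceil(n-j)/r\rceil\ge k+1$. It lowers the number of edges by $a_j-1-j$, which is positive and decreasing in $j$. So the number of edges is a decreasing convex function of $j$, and it is at most $q-n$ for $j=\lceil\theta k\rceil$. Also

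$$\nu_{r+1}=(k+1)\nu_r\prod_{l<k}\frac{a_l}{a_l+1}\ge(k+2)\nu_r\Big(\frac{k+1}{k+2}\Big)^{k+1}>\frac{(k+2)\nu_r}{e}.$$

For this $j$ we conclude that

$$i(G_j)\le(j+1)\nu_r\le2(1-\theta)\nu_r+\theta(k+2)\nu_r<e\,\psi_n(q).\qquad∎$$

Adding edges to a graph does not increase $i(G)$. Propositions 3.2 and 3.3 therefore give the following.

**COROLLARY 3.3.1**

For $0\le q\le n(n+1)/2$,

$$\psi_{n+1}(n+1+q)\le N(n,q)+1<e\,\psi_{n+1}(n+1+q).$$

The left inequality is an equality whenever $n+1+q=q_r(n+1)$ for some $r$.

## 4. The vertex case

We say that a hypothesis *forces a vertex* if CP and DP are weakly equivalent for every admissible function. By proposition 2.2, no edge is then free, so $W$ contains $ss^T$ for every edge direction $s$. By [17], hypothesis (1) forces a vertex, and its order is at most the number of edge directions.

**PROPOSITION 4.1**

Suppose that a hypothesis of order $q$ forces a vertex, and let $x^0\in V_P$. Then there are edges $[x^0,x^0+u^k]$, $k\in[n]$, with independent directions, and a graph $G$ on $[n]$ with $q-n$ edges, such that

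$$x^0+\sum_{k\in I}[0,1]\,u^k$$

is a face of $P$ for every independent set $I$. In particular, $q\ge n$ and $|V_P|\ge i(G)$.

*Proof*

Apply proposition 3.1 to the cone generated by $P-x^0$, and scale each $u^k$ so that $x^0+u^k$ is a vertex adjacent to $x^0$. In these coordinates $W$ contains all diagonal matrices. So corollary 3.1.1 gives a graph $G$ with $q-n$ edges.

Let $I$ be independent, and let $F_I$ be the face of $P$ through $x^0$ that corresponds to $\Phi(I)$. If $s$ is the direction of any edge of $F_I$, then $ss^T\in W$ has range in $\operatorname{span}\Phi(I)$ and is therefore diagonal. So $s$ is parallel to some $u^k$, and $k\in I$ by proposition 3.1(c).

In particular, $\Phi(I)$ is generated by $\{u^k:k\in K(I)\}$ for some $K(I)\subset I$. The map $K$ is injective, and subsets of independent sets are independent. Induction on $|I|$ now gives $K(I)=I$.

It remains to note that a polytope whose edges are parallel to the coordinate axes is a box. Given signs $\sigma_k$, every edge leaving a vertex that maximizes $\sum_k\sigma_kx_k$ has a direction $-\sigma_ku^k$. That vertex thus maximizes all the $\sigma_kx_k$ at once. So the polytope contains every corner of its bounding box. ∎

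The product of simplices of dimensions $m_1,\dots,m_r$ has $\sum_j\binom{m_j+1}{2}$ edge directions and $\prod_j(m_j+1)$ vertices. Denote by $\Pi_r$ the product given by the balanced partition of $n$. Thus $\Pi_1$ is the simplex and $\Pi_n$ is the box.

**PROPOSITION 4.2**

Let $q$ be an integer with $n\le q\le n(n+1)/2$. Suppose that $P$ has at most $q$ edge directions or, more generally, that some hypothesis of order at most $q$ forces a vertex.

(a) We have $|V_P|\ge\psi_n(q)\ge(2q/n)^{n^2/(2q-n)}$.

(b) If $q=q_r$, then $|V_P|=\psi_n(q)$ if and only if $P$ is affinely equivalent to $\Pi_r$.

(c) If $q<q_r$, every vertex lies on a face that is a parallelotope of dimension $r+1$.

On the other hand, some $n$-dimensional product of simplices has at most $q$ edge directions and fewer than $e\,\psi_n(q)$ vertices. Also, $\Pi_r$ has $q_r$ edge directions and no parallelotope face of dimension $r+1$.

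*Proof*

Let $G$ be the graph of proposition 4.1. By proposition 3.3,

$$|V_P|\ge i(G)\ge\psi_n(\dim W)\ge\psi_n(q),$$

which gives (a). If $q=q_r$ and equality holds throughout, then $\dim W=q_r$ and $G=T_r$. Moreover, the points $x^0+\sum_{k\in I}u^k$ with $I$ independent are all the vertices of $P$. Their convex hull is a product of simplices, one for each clique of $T_r$. This proves (b).

By Turán's theorem [19], a graph on $n$ nodes with fewer edges than $T_r$ has an independent set of size $r+1$. This proves (c).

For the final assertions, take the product whose dimensions are the clique orders in proposition 3.3(c). A face of $\Pi_r$ is a product of $r$ simplices, so it has a triangular face if its dimension exceeds $r$. ∎

*Remark 4.1*

In dimension 12, a polytope with at most 12, 18, 24, 30, 42 or 78 edge directions has at least 4096, 729, 256, 125, 49 or 13 vertices, respectively, and each value is attained. The right side of (7) decreases in $q$, so it remains a lower bound for polytopes with more than $n(n+1)/2$ edge directions.

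For $q$ proportional to $n^2$, the factor $e$ can be removed asymptotically between the points $q_r$ as well.

**COROLLARY 4.2.1**

Fix an integer $r\ge1$ and $0<\beta<1/r$. Let $n\to\infty$ with $q/n^2\to(1+r\beta^2)/(2r+2)$. Under either assumption of proposition 4.2, the least possible number of vertices is

$$(1+o(1))\,(1+\beta)^r(1-r\beta)\Big(\frac{n}{r+1}\Big)^{r+1}.$$

Consequently, on polytopes with $O(n^r)$ vertices, forcing a vertex requires order at least $(1-o(1))\,n^2/(2r)$, and $\Pi_r$ attains this.

*Proof*

Reiher's clique density theorem [14] states that, for $0\le\beta\le1/r$, a graph with $n$ nodes and at least $r(1-\beta^2)n^2/(2r+2)$ edges has at least $(1+\beta)^r(1-r\beta)(n/(r+1))^{r+1}$ cliques of order $r+1$. Apply it, with $\beta+o(1)$ in place of $\beta$, to the complement of the graph of proposition 4.1.

For the upper bound, fix $0<\beta'<\beta$. Take $r$ simplices of dimension $\lfloor(1+\beta')n/(r+1)\rfloor$ and one of the remaining dimension. Their product has at most $q$ edge directions for large $n$. Now let $\beta'\to\beta$. The last assertion follows by taking $\beta$ close to $1/r$. ∎

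## 5. The quadratic case

A large number of vertices does not by itself make CP hard, as the supermodular functions of [17, section 4] show. We now prove that small order does. In this section $P$ is given by rational inequalities and $W$ by a rational basis.

**PROPOSITION 5.1**

There is a polynomial-time algorithm for the following task. The input consists of $P$, $W$, an integer $r\le n$ with $\dim W\le q_r(n)$, a graph $\Gamma$ with $p\le r/4$ nodes, and an integer $\kappa$ with $2\le\kappa\le p$. The output is a rational quadratic function $f$ with $H_f\perp W$ such that

$$\max_{x\in P}f(x)>0\iff\alpha(\Gamma)\ge\kappa .$$

*Proof*

We find a face $F$ of one of two types, construct a suitable function $g$ on $F$, and extend it to $P$.

*Step 1: choice of the face.* We imitate the averaging proof of Turán's theorem in [8]. Let $F$ be a face of dimension $m\ge1$, and let $w=\dim W_F$. If $F'$ is a facet of $F$ with normal $a\in\operatorname{lin}F$, then

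$$W_{F'}=\{A\in W_F:Aa=0\}.$$

Call $w-\dim W_{F'}$ the *loss* of $F'$.

Choose $m$ facets with independent normals $a^1,\dots,a^m$. The functionals $A\mapsto(a^i)^TAa^j$, $i\le j$, span the dual of $W_F$. Select a basis among them. At most $m$ of its members have $i=j$, and the loss of the $i$th facet is at least the number of members involving $i$. So the $m$ losses add up to at least $2w-m$, and some facet $F'$ satisfies

$$\dim W_{F'}\le w-\lceil2w/m-1\rceil=\lfloor w(1-2/m)\rfloor+1. \tag{8}$$

If $w>0$, the same argument gives a facet with positive loss.

Suppose that $m>r$ and $w\le q_r(m)$. The right side of (8) is nondecreasing in $w$. If $m_1,\dots,m_r$ is the balanced partition of $m$, then

$$\lceil2q_r(m)/m-1\rceil=\Big\lceil\sum_jm_j^2/m\Big\rceil=\lceil m/r\rceil=q_r(m)-q_r(m-1).$$

Hence $\dim W_{F'}\le q_r(m-1)$. Starting from $P$, we thus reach a face of dimension $r$ with $w\le q_r(r)=r$.

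Now pass to a facet of loss at least two for as long as one exists. This takes at most $r/2$ steps, so the final face has dimension at least $2p$. If it has $w<p$, fewer than $p$ further steps lead to a free face, all of whose faces are free. We therefore obtain a face $F$ such that either

- (A) $\dim W_F\ge p$ and every facet of $F$ has loss at most one, or
- (B) $F$ is free and $\dim F=p$.

*Step 2: case (A).* For each facet normal $a$ of $F$, the space $Z_a=\{A\in W_F:Aa=0\}$ is either $W_F$ or a hyperplane of $W_F$. Group the normals of the second kind into classes according to this hyperplane. The normals span $\operatorname{lin}F$, so the hyperplanes intersect in $\{0\}$. Hence there are at least $p$ classes.

For a class $c$, let $U_c\ne\{0\}$ be the span of the vectors $Aa$ with $A\in W_F$ and $a\in c$. The space $U=\sum_cU_c\subset\operatorname{lin}F$ contains the range of every $A\in W_F$. If $a\in c$ and $b$ is a facet normal outside $c$, then $A\mapsto b^TAa$ vanishes on $Z_a+Z_b=W_F$. Thus

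$$b^TAa=0\ \text{ for all }A\in W_F,\qquad\text{and so}\qquad b\perp U_c. \tag{9}$$

Fix a rational point $x^0\in\operatorname{ri}F$, and let $S=F\cap(x^0+U)$. By (9), a point $x^0+\sum_cy^c$ with $y^c\in U_c$ lies in $F$ if and only if every $x^0+y^c$ does.

Choose $p$ classes, labelled by the nodes of $\Gamma$. Each class $c$ contains a normal $a^c$ not orthogonal to $U_c$, by (9) and because the normals span $\operatorname{lin}F$. As $x$ ranges over $S$, the $p$ numbers $(a^c)^Tx$ therefore range independently over nondegenerate intervals. Rescale them to affine functions $z_c$ that map $S$ onto $[0,1]^p$, and put

$$g_0=\sum_cz_c-\sum_{cc'\in E(\Gamma)}z_cz_{c'}-\kappa+\tfrac12,\qquad g(x)=g_0(x)-K^2\operatorname{dist}(x,x^0+U)^2 .$$

The Hessian of $g_0$ is orthogonal to $W_F$ by (9). So is that of the second term, which is a multiple of the projector onto $U^\perp$.

Being multilinear in $z$, the function $g_0$ attains its maximum over $S$ at a 0–1 vector $z$. A set of $k$ nodes spanning $l$ edges contains an independent set of size at least $k-l$. Hence $\max_Sg_0=\alpha(\Gamma)-\kappa+\frac12$.

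To choose $K$, let $\eta>0$ be such that $F$ contains the ball of radius $\eta$ about $x^0$ in $\operatorname{aff}F$. For $x\in F\setminus S$, let $y$ be the component of $x-x^0$ orthogonal to $U$. The segment from $x$ to $x^0-\eta y/|y|$ meets $S$ within distance $|y|\operatorname{diam}(F)/\eta$ of $x$. Take $K\ge\Lambda\operatorname{diam}(F)/\eta$, where $\Lambda$ is a Lipschitz constant of $g_0$ on $F$. Then

$$g(x)\le\max_Sg_0+K|y|-K^2|y|^2\le\max_Sg_0+\tfrac14 .$$

So $\max_Fg>0$ if and only if $\alpha(\Gamma)\ge\kappa$.

*Step 3: case (B).* Let $x^0$ be a vertex of $F$, and let $C$ be the cone generated by $F-x^0$. Choose faces $\{0\}=C_0\subset\dots\subset C_p=C$ with $\dim C_k=k$, and rational vectors $u^k\in C_k\setminus C_{k-1}$. In this basis, the last nonzero coordinate of every nonzero vector of $C$ is positive.

Let $z_k$ be $T^k$ times the $k$th coordinate of $x-x^0$, and put $\delta=1/(6\kappa^2)$. For large $T$, every extreme ray of $C$ is generated, in the coordinates $z$, by a standard unit vector plus a vector of $\ell_1$-norm at most $\delta$. So every nonzero point of $C$ is a positive multiple of some $y+\xi$, with $y$ in the standard simplex and $\|\xi\|_1\le\delta$. Also, $C$ contains the nonnegative orthant.

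Let $M$ be the identity matrix plus the adjacency matrix of $\Gamma$. By the theorem of Motzkin and Straus [10], the minimum of $y^TMy$ on the standard simplex is $1/\alpha(\Gamma)$. Put

$$g=\Big(\sum_kz_k\Big)^2-\big(\kappa-\tfrac12\big)z^TMz .$$

If $\alpha(\Gamma)\ge\kappa$, then $g$ is positive along a ray of $C$, and hence at some point of $F$. If $\alpha(\Gamma)\le\kappa-1$, then $g\le-1/(2\kappa)$ on the standard simplex. The entries of the matrix of $g$ have absolute value at most $\kappa$, so

$$g(y+\xi)\le-\frac1{2\kappa}+\kappa(2\delta+\delta^2)\le0 .$$

Thus $g\le0$ on $F$. Orthogonality to $W_F=\{0\}$ is automatic.

*Step 4: extension to $P$.* By proposition 2.1, there is a quadratic function $f_1$ with $H_{f_1}\perp W$ that equals $g$ on $\operatorname{aff}F$. Let $\ell$ be an affine function that vanishes on $F$ and is at least 1 at the other vertices of $P$. Writing $x\in P$ as a convex combination of vertices gives

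$$\operatorname{dist}(x,F)\le\ell(x)\operatorname{diam}(P).$$

Let $K'$ be at least $\operatorname{diam}(P)$ times a Lipschitz constant of $f_1$ on $P$. Then $f=f_1-K'\ell$ satisfies $\max_Pf=\max_Fg$, as required.

Finally, each face above is specified by a subset of the input inequalities. Its facets, their normals and $W_F$ can be computed directly from the input by linear programming and linear algebra, so encoding lengths do not accumulate in step 1. The vertices and extreme rays of a rational polyhedron have polynomially bounded encoding length [16, chapter 10]. These bounds provide rational choices of $\eta$, $K$, $T$, $\ell$ and $K'$ of polynomial length, without enumeration. ∎

**COROLLARY 5.1.1**

For each $n$, let $P_n$ be an $n$-dimensional polytope with a hypothesis that linear functions satisfy, and let $W_n$ be its space. Assume that $P_n$ and $W_n$ can be computed in time polynomial in $n$. Consider the problem of maximizing over $P_n$ a given admissible rational quadratic function, with $n$ part of the input.

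(a) If $\dim W_n\le n^{2-\varepsilon}$ for a fixed $\varepsilon>0$, the problem is NP-hard.

(b) If $\dim W_n=o(n^2/\log n)$, it has no polynomial-time algorithm unless the exponential time hypothesis fails.

*Proof*

Since linear functions are admissible, $0\in K_x$ for all $x$. So every quadratic function with $H_f\perp W_n$ is admissible.

Given a graph with $p$ nodes, put $r=4p$ and find the least $n\ge r$ with $\dim W_n\le n^2/(2r)$. As $q_r(n)\ge n^2/(2r)$, proposition 5.1 applies. In case (a), $n$ is polynomial in $p$, and we have a polynomial reduction from the independent set problem. In case (b), $n=2^{o(p)}$. A polynomial algorithm would then solve the independent set problem in time $2^{o(p)}$, which the exponential time hypothesis excludes [7]. ∎

*Remark 5.1*

The exponent 2 is best possible. For fixed $r$, hypothesis (1) on $\Pi_r$ has order $n^2/(2r)+O(n)$, and CP is solved by comparing $O(n^r)$ vertices. For this method, corollary 4.2.1 gives the exact constant. For arbitrary algorithms, we leave open whether $o(n^2/\log n)$ can be replaced by $o(n^2)$ in corollary 5.1.1(b).
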